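# Accuracy First, Receipt Later: The Least Ex-Post Privacy Loss of a Given Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The ex-post privacy loss of an algorithm can go down when the algorithm publishes more. We ask how far down. We fix an arbitrary algorithm on $n$ records, leave its output untouched, and let it append an extra message, which we call a *receipt*. For each privacy level, we give a one-bit receipt that attains that level with the largest possible probability on every dataset. We then determine the price of not knowing the right level in advance. A single receipt attains a $\rho$ fraction of the optimal probability at every level in $[1/n,1]$ once the levels are inflated by $(1+o(1))\log\log n/\log(1/\rho)$, and this factor is optimal, including its constant. For the expected loss, up to an additive $1/n$ in the benchmark, the optimal factor is instead $\Theta(\log n)$. Thus a group-privacy bound that holds only at the actual dataset can be turned into a public, pure ex-post guarantee, with no change in accuracy and no dependence on dimension. We give efficient receipts for output perturbation of the median and of ridge regression.

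## 1 Introduction and Related Work

Differential privacy [4] asks the analyst to fix a privacy level before seeing the data. For analysts who face a hard accuracy requirement, Ligett, Neel, Roth, Waggoner and Wu [10] introduced *ex-post* privacy, in which the guarantee depends on the outcome. Their algorithms search through privacy levels and return a hypothesis together with the index $t$ at which the search stopped. The index contributes nothing to accuracy and is itself information about the data. Yet if it is withheld, their guarantee is lost. Later accuracy-first algorithms [7, 18] publish similar bookkeeping, and Räisä, Koskela and Honkela [14] make the privacy bound a formal part of the output so that it survives post-processing.

In this work, the extra output is a by-product of how each algorithm was built. We ask what the *best* extra output is. Given an algorithm whose output distribution must not change, how small can its ex-post privacy loss be made?

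The gain can be large even when there is no search to report on. Consider the median of $n$ points of $[0,1]$, released with Laplace noise of scale $b$. Every outcome has ex-post loss $\Omega(1/b)$. After one well-chosen bit is appended, the ex-post loss on evenly spaced data is at most $1/(nb)$ with probability one. The bit rules out no dataset, and the loss is still a maximum over all pairs of neighbors.

We show that the answer is governed by the *slope* $S(D,o)$, the largest drop in the log-likelihood of the outcome $o$ per record changed in the actual dataset $D$. It equals the least expected loss that any receipt can achieve at $(D,o)$. The difficulty is that the slope is sensitive information, and it can jump between neighboring datasets. Our main results are that one receipt nevertheless competes with the slope on all datasets at once. The overhead is of order $\log\log n$ for the typical loss (Theorem 3.2) and $\log n$ for the average loss (Theorem 3.3), and both orders are necessary. If a $\delta$ is allowed, only datasets near $D$ matter (Theorem 3.4).

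The closest earlier work concerns dataset-specific guarantees. The slope is a one-sided, per-outcome form of the dataset-specific privacy of Soria-Comas et al. [17], extended to groups. Papernot et al. [13] and Redberg and Wang [15] privately publish estimates of data-dependent losses for particular algorithms. These estimates describe the actual dataset and do not improve the guarantee over all neighboring pairs. Hartmann et al. [8] exploit output-dependent guarantees that a mechanism already has. Smooth sensitivity [12] and propose-test-release [3], which Redberg, Zhu and Wang [16] extend to general mechanisms, do give guarantees over all pairs. They need the datasets *around* $D$ to be well behaved too, and with Laplace noise they need $\delta>0$. Receipts need neither, and Section 4.1 shows a quadratic improvement over propose-test-release.

We borrow several ideas. Our envelope is McShane's extension formula [11], which Borgs et al. [1] apply to output densities to extend private algorithms. They renormalize, which doubles $\varepsilon$ and changes the algorithm outside a promised set. Algorithm 1 is modeled on AboveThreshold [5, 7]. The lower bound in Theorem 3.2 is a privacy analogue of Farrell's bound for sequential tests [6]. Section 3.3 randomizes a distance parameter, in the spirit of [9].

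## 2 Privacy Background and Tools

### 2.1 Ex-Post Privacy and Receipts

Datasets lie in $\mathcal X^n$. We take $\mathcal X$ finite to avoid measurability questions, and no bound depends on its size. Write $d$ for Hamming distance and $D\sim D'$ when $d(D,D')=1$. Logarithms are natural. For $f:\mathcal X^n\to[0,\infty)$, define
$$\mathrm{Loss}(f)=\max_{D\sim D'}\log\frac{f(D)}{f(D')},\qquad\text{with }0/0=1 .$$
For an algorithm $A$, let $P_o(D)$ be the probability, or density, of outcome $o$ on input $D$.

**Definition 2.1 (Ex-post privacy [10]).** The *ex-post privacy loss* of $o$ is $\mathrm{Loss}(P_o)$. The algorithm is *$\mathcal E$-ex-post private* if $\mathrm{Loss}(P_o)\le\mathcal E(o)$ for all $o$.

**Definition 2.2 (Receipt).** A *receipt* for $A$ is a randomized function $R(D,o)$. The algorithm $A^R$ draws $o=A(D)$ and outputs $(o,R(D,o))$. We write $\hat\varepsilon$ for the ex-post privacy loss of the outcome of $A^R$.

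Equivalently, a receipt is a decomposition $P_o=\sum_r q_{o,r}$ into nonnegative functions, which we call *pieces*. It outputs $r$ with probability $q_{o,r}(D)/P_o(D)$, and then $\hat\varepsilon=\mathrm{Loss}(q_{o,r})$. For continuous receipts, read the sums as integrals. The value $\hat\varepsilon$ is public and accounts for everything the receipt reveals. We often fix $o$ and drop it from the notation. Conditioning on $(D,o)$ presumes $P_o(D)>0$.

### 2.2 Tools

**Rules for losses.** We use four elementary facts.

1. $f(D')\ge e^{-\mathrm{Loss}(f)\,d(D,D')}f(D)$ for $D'\ne D$ (group privacy).
2. A sum or integral of functions of loss at most $\varepsilon$ has loss at most $\varepsilon$.
3. The loss of a product or quotient is at most the sum of the losses.
4. If $0\le u\le c<1$, then $\mathrm{Loss}(1-u)\le\frac{c}{1-c}\mathrm{Loss}(u)$. This follows by differentiating $\log(1-e^x)$.

**Envelopes and slopes.** Define
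$$P_o^{\varepsilon}(D)=\min_{D'}e^{\varepsilon d(D,D')}P_o(D'),\qquad S(D,o)=\max\left\{0,\ \max_{D'\ne D}\frac{\log\big(P_o(D)/P_o(D')\big)}{d(D,D')}\right\}.$$
Clearly $P^\varepsilon\le P$, and the triangle inequality gives $\mathrm{Loss}(P^\varepsilon)\le\varepsilon$. By Rule 1, every $f\le P$ of loss at most $\varepsilon$ satisfies $f\le P^\varepsilon$. The envelope $P^\varepsilon$ is nondecreasing in $\varepsilon$, and $P^\varepsilon(D)=P(D)$ exactly when $\varepsilon\ge S(D,o)$.

### 2.3 Optimal Receipts for One Privacy Level

**Lemma 2.3.** Let $A$ be any algorithm.

(a) Every receipt satisfies $\Pr[\hat\varepsilon\le\varepsilon\mid D,o]\le P_o^\varepsilon(D)/P_o(D)$. For each $\varepsilon$, a one-bit receipt attains equality at all $(D,o)$.

(b) Every receipt satisfies $\mathbb E[\hat\varepsilon\mid D,o]\ge S(D,o)$. For each $D$, a one-bit receipt attains equality at all $o$.

*Proof.* The pieces of loss at most $\varepsilon$ sum to a function below $P$ of loss at most $\varepsilon$, hence to at most $P^\varepsilon$. The decomposition $P=P^\varepsilon+(P-P^\varepsilon)$ attains this bound.

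For (b), let $D'\neq D$. Rule 1 and Jensen's inequality give
$$\frac{P(D')}{P(D)}\ge\mathbb E\big[e^{-\hat\varepsilon\, d(D,D')}\mid D,o\big]\ge e^{-d(D,D')\,\mathbb E[\hat\varepsilon\mid D,o]} .$$
For equality at a fixed $D$, use the same decomposition at level $S(D,o)$. If that level is infinite, there is nothing to prove. ∎

**Remark 2.4.** The one-bit receipt also gives a pure form of propose-test-release. Draw $o=A(D)$, release it with probability $P_o^\varepsilon(D)/(2P_o(D))$, and otherwise release $\perp$. By Rules 2 and 4, this is $\varepsilon$-differentially private in the ordinary sense. If $S(D,o)\le\varepsilon$ for all $o$, it releases an exact sample of $A(D)$ with probability $1/2$.

## 3 Receipts for All Privacy Levels

The receipts of Lemma 2.3 are tuned to one level or one dataset. We now want a receipt that is good at each of the levels $\varepsilon_1<\dots<\varepsilon_T$.

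There are two simple baselines. Choosing a level uniformly at random loses a factor $T$ in probability. Using the increments $P^{\varepsilon_t}-P^{\varepsilon_{t-1}}$ as pieces fails altogether: each increment vanishes at the dataset minimizing $P$, so a nonzero increment has infinite loss.

### 3.1 Typical Loss

Our method has two components.

1. We slice the likelihood into layers indexed by a height $y>0$. Each layer goes, roughly, to the first level whose envelope exceeds $y$. We then scale all pieces down so that they fit under $P$.
2. We make the comparison soft and asymmetric. The probability of stopping at a level varies like the $K$th power of its envelope, which makes early stops rare. The probability of continuing varies only like an $m$th power, so the levels passed over are cheap when $m\ll K$.

> **Algorithm 1: LayeredReceipt**$(D,o,\{\varepsilon_t\},K,m)$
>
> **Input:** dataset $D$, outcome $o$, levels $\varepsilon_1<\dots<\varepsilon_T$, parameters $K>2$ and $0<m\le K$, and functions $g_t\le P_o$ with $\mathrm{Loss}(g_t)\le\varepsilon_t$. By default, $g_t=P_o^{\varepsilon_t}$.
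>
> Let $\kappa=(1-2/K)\,T^{-1/K}$.
>
> For $t=1,\dots,T$, let
> $$h_t(y)=1-\big(1+(g_t(D)/y)^K\big)^{-m/K},\qquad q_t(D)=\kappa\int_0^\infty h_t(y)\prod_{s<t}\big(1-h_s(y)\big)\,dy .$$
>
> **Output** $t$ with probability $q_t(D)/P_o(D)$, and $\perp$ with the remaining probability.

**Theorem 3.1.** Algorithm 1 defines a receipt $R$ for any algorithm $A$. The outcome $(o,t)$ has ex-post loss at most $K\varepsilon_t+m\sum_{s<t}\varepsilon_s$, and for all $D,o,t$,
$$\Pr\big[R\in\{1,\dots,t\}\mid D,o\big]\ \ge\ \frac{m\kappa}{m+1}\cdot\frac{g_t(D)}{P_o(D)} .$$
With the default $g_t$, the outcome $(o,\perp)$ has loss at most $2K\cdot\mathrm{Loss}(P_o)$.

For example, take doubling levels and $m=K=(3+\log T)/\beta$, where $0<\beta<1$. Whenever $g_t(D)=P_o(D)$, we get
$$\Pr\left[\hat\varepsilon\le \frac{2(3+\log T)}{\beta}\,\varepsilon_t\ \middle|\ D,o\right]\ge1-\beta. \tag{1}$$

A finer grid gives the optimal constant. Let $c(n,\rho)$ be the infimum of all $c$ such that every algorithm on $n$ records has a receipt with
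$$\Pr[\hat\varepsilon\le c\,\varepsilon\mid D,o]\ \ge\ \rho\,\frac{P_o^\varepsilon(D)}{P_o(D)}\qquad\text{for all }D,\ o\text{ and }\varepsilon\in[1/n,1]. \tag{2}$$
By Lemma 2.3(a), such a receipt competes with every other receipt. This includes the stopping index of any search that might have produced $o$.

**Theorem 3.2.** For every fixed $\rho\in(0,1)$, as $n\to\infty$,
$$c(n,\rho)=(1+o(1))\,\frac{\log\log n}{\log(1/\rho)} .$$

*Proof sketch.* About $\log n$ levels suffice, and $T^{-1/K}\approx\rho$ determines $K$. For the lower bound, we construct datasets at about $\log n$ scales of distance from a common dataset. Each scale needs its own pieces, and group privacy forces all of them to use up probability on the common dataset. Full proofs of this and all remaining theorems are in the appendix.

### 3.2 Average Loss

The experiments of [10] report average ex-post loss, whose exact benchmark is $S(D,o)$ by Lemma 2.3(b). Rare expensive receipts now matter, and the price is exponentially larger.

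**Theorem 3.3.** There is an absolute constant $C$ such that, for every $\tau\in(0,1/2]$, every algorithm has a receipt with
$$\mathbb E[\hat\varepsilon\mid D,o]\le C\,\big(S(D,o)+\tau\big)\log(1/\tau)\qquad\text{for all }D,o.$$
As $\tau\to0$, the factor $\log(1/\tau)$ is optimal up to a constant. This holds for every $n$, and even if both sides are averaged over $o\sim A(D)$.

Taking $\tau=1/n$ gives the price $\Theta(\log n)$. The construction repairs the second baseline. It lifts each increment by a small floor, and then splits it according to its size with the following lemma, which resembles a Whitney decomposition.

**Splitting Lemma.** Let $0<\omega\le1/2$, $\Delta>0$ and $K=\log(2/\omega)$. Suppose $u:\mathcal X^n\to[\omega,1]$ changes by at most $\Delta$ between neighbors. Then $u$ is a finite sum of nonnegative functions $f_i$ such that $\mathrm{Loss}(f_i)\le4K$ and
$$\sum_i f_i(D)\,\mathrm{Loss}(f_i)\le(\omega+36\Delta)K\qquad\text{for all }D.$$

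### 3.3 Approximate Privacy

The slope involves datasets at every distance from $D$, and Lemma 2.3 shows that pure privacy cannot avoid this. Approximate privacy can. Following Ghazi et al. [7], call $B$ *$(\mathcal E,\delta)$-ex-post private* if, for all $D\sim D'$ and every set $W$ of outcomes on which $\mathcal E$ is finite,
$$\Pr[B(D)\in W]\le\mathbb E\big[e^{\mathcal E(B(D'))}\mathbf 1\{B(D')\in W\}\big]+\delta .$$
Let $S_r(D,o)$ be the slope computed using only the $D'$ within distance $r$ of $D$.

**Theorem 3.4.** Fix $\delta\in(0,1)$, positive levels $\varepsilon_t$, and $K,m,\kappa$ as in Algorithm 1. Let $r_t=\lceil\log(2T/\delta)/\varepsilon_t\rceil$. Every algorithm $A$ has a receipt $R$ such that $A^R$ is $(\mathcal E,\delta)$-ex-post private, where
$$\mathcal E(o,t)=(K+1)\varepsilon_t+(m+1)\sum_{s<t}\varepsilon_s,\qquad\mathcal E(o,\perp)=\infty.$$
Whenever $S_{2r_t}(D,o)\le\varepsilon_t$, we have $\Pr[R\in\{1,\dots,t\}\mid D,o]\ge m\kappa/(m+1)$.

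The radius does not depend on the dimension of the output. We do not claim that this approximate version is optimal.

## 4 Receipts for Output Perturbation

Output perturbation [2] adds independent Laplace noise of scale $b$ to each coordinate of an empirical risk minimizer $\theta^*(D)\in\mathbb R^p$. By the triangle inequality, for every outcome $o$,
$$S(D,o)\le\frac1b\,\max_{D'\ne D}\frac{\|\theta^*(D')-\theta^*(D)\|_1}{d(D,D')} .$$
An analyst can therefore choose $b$ to meet her accuracy goal, perturb once, and let the receipt find the privacy level. In general, computing an envelope may require a search over all datasets. We give two cases in which receipts are efficient, apart from evaluating the one-dimensional integrals in Algorithm 1.

### 4.1 The Median

Let $n$ be odd and $\mathcal X=\{0,\frac1{2n},\frac2{2n},\dots,1\}$. Any two points of $\mathcal X$ are the medians of some pair of neighbors. Hence, without a receipt, every outcome has loss at least $1/(4b)$.

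Changing $r$ records moves the median by at most $r$ order statistics, where we pad the sorted data with $0$s and $1$s. The likelihood is smallest at one of the two extremes. Each envelope value thus takes $O(n)$ time after sorting.

On the dataset $\{\frac12+\frac in:|i|<\frac n2\}$, the slope is at most $1/(nb)$. With Lemma 2.3, this gives the example in the introduction.

The same slope bound holds for the dataset consisting of $\frac12$ and the points $\frac12\pm2^{\lfloor\log_2i\rfloor}/n$ for $1\le i<n/2$. Here, for $1\le r<n/2-1$, some dataset within distance $r$ has local sensitivity at least $r/(4n)$. Propose-test-release [3] with test budget $\varepsilon$ needs its sensitivity bound to hold out to distance about $\log(1/\delta)/\varepsilon$. For fixed $b$ and $\delta$, its total cost is therefore $\Omega(\varepsilon+1/(n\varepsilon))=\Omega(n^{-1/2})$. A receipt gives pure ex-post loss $O(1/n)$ if the level is proposed in advance. Otherwise, it gives $O(\log\log n/n)$ with any fixed probability below one.

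### 4.2 Ridge Regression

As in [10], let $L(\theta,D)=\frac1{2n}\|y-X\theta\|_2^2+\frac\lambda2\|\theta\|_2^2$, with $\|X_i\|_1\le1$ and $|y_i|\le1$. Assume $0<\lambda\le1$, and let $\mu(D)=\lambda+\lambda_{\min}(X^\top X/n)$.

**Theorem 4.1.** Output perturbation with $b=\sqrt{\alpha/(1+\lambda p)}$ has expected excess risk at most $\alpha$ on every dataset. Let $T=\lceil\log_2(2/\lambda)\rceil$ and $0<\beta<1$. Algorithm 1 can be run with polynomial-time functions $g_t$ so that, for all $(D,o)$, with probability at least $1-\beta$,
$$\hat\varepsilon\le\frac{32(3+\log T)}{\beta}\cdot\frac{\sqrt{p/\lambda}}{n\,b\,\mu(D)} .$$

The guarantee depends on the actual curvature $\mu(D)$, whereas a global sensitivity analysis must use $\lambda$.

## A Missing Details and Proofs

### A.1 LayeredReceipt

Regard $q_t$ as a function of the vector $g=(g_1(D),\dots,g_T(D))$.

**Claim A.1.** If $g_t\le e^{\varepsilon_t}g_t'$ and $g_s'\le e^{\varepsilon_s}g_s$ for all $s<t$, then
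$$q_t(g)\le\exp\Big(K\varepsilon_t+m\sum_{s<t}\varepsilon_s\Big)\,q_t(g').$$

*Proof.* Let $a=m/K$ and $\varphi(z)=1-(1+z)^{-a}$. This function is increasing and concave, with $\varphi(0)=0$. For $c\ge1$, we therefore have $\varphi(cz)\le c\varphi(z)$. We also have $1-\varphi(cz)\ge c^{-a}(1-\varphi(z))$. Apply the first inequality to $h_t$ with $c=e^{K\varepsilon_t}$, and the second to each $1-h_s$ with $c=e^{K\varepsilon_s}$. Multiply and integrate over $y$. ∎

*Proof of Theorem 3.1.* Telescoping gives
$$Q_t:=\sum_{s\le t}q_s=\kappa\int_0^\infty\Big(1-\prod_{s\le t}(1-h_s(y))\Big)dy .$$
Since $m\le K$ and $g_s\le P$, we have $h_s(y)\le(P/y)^K$. Hence
$$Q_T\le\kappa\int_0^\infty\min\{1,T(P/y)^K\}\,dy=\kappa\,T^{1/K}\frac{K}{K-1}P=\frac{K-2}{K-1}P, \tag{3}$$
so the receipt is well defined. In the other direction, $1-h_t(y)\le(y/g_t)^m$ when $g_t>0$, so
$$Q_t\ge\kappa\int_0^{g_t}h_t(y)\,dy\ge\frac{m\kappa}{m+1}\,g_t. \tag{4}$$
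This is the probability bound. Claim A.1 gives the loss of $(o,t)$.

For $(o,\perp)$, we may assume that $\ell=\mathrm{Loss}(P)$ is finite and $P>0$. Each default $g_t$ has loss at most $\ell$, since it equals $P$ when $\varepsilon_t\ge\ell$. The map $g\mapsto Q_T$ is nondecreasing and homogeneous of degree one, so $\mathrm{Loss}(Q_T)\le\ell$. By (3) and Rules 3 and 4, the remaining piece $P\cdot(1-Q_T/P)$ has loss at most $\ell+(K-2)\,2\ell\le2K\ell$. ∎

Inequality (1) follows because doubling levels have $\sum_{s<t}\varepsilon_s\le\varepsilon_t$, and $\frac K{K+1}\kappa\ge1-(3+\log T)/K$.

### A.2 The Optimal Overhead

*Proof of Theorem 3.2, upper bound.* Fix $\zeta>0$ and set
$$K=(1+\zeta)\frac{\log\log n}{\log(1/\rho)},\qquad m=K^{1/3},\qquad\eta=K^{-1/3}.$$
Use the levels $\varepsilon_t=(1+\eta)^{t-1}/n$, up to the first that is at least $1$. Then $\log T=(1+o(1))\log\log n$, so $m\kappa/(m+1)\to\rho^{1/(1+\zeta)}>\rho$.

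Given $\varepsilon\in[1/n,1]$, take the first $t$ with $\varepsilon_t\ge\varepsilon$. Then $g_t\ge P^\varepsilon$, and each of the outcomes $1,\dots,t$ has loss at most
$$(K+m/\eta)(1+\eta)\varepsilon=(1+o(1))K\varepsilon.$$
Theorem 3.1 gives (2) for large $n$. Now let $\zeta\to0$.

*Lower bound.* Fix $\eta>0$, and put $\gamma=\rho e^{-2\eta}$ and $\ell=\log(1/\gamma)$. Let the records be bits. The algorithm $A$ outputs $1$ if some record is $1$. On the all-zero dataset $D_0$, it outputs $1$ with probability $\gamma$ and $0$ otherwise. If $D_x$ has $x\ge1$ ones, then $S(D_x,1)=\ell/x$.

Suppose a receipt satisfies (2) with factor $c$. We may assume $c=O(\log\log n)$. For each integer $x$ with $\max\{1,\ell\}\le x\le\min\{1,\ell\}\,n$, inequality (2) and Rule 1 give, respectively,
$$\Pr_{D_x}[o=1,\ \hat\varepsilon\le c\ell/x]\ge\rho,\qquad\Pr_{D_x}[o=1,\ \hat\varepsilon\le\eta/x]\le e^\eta\gamma=\rho e^{-\eta}.$$
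In particular, $c\ell>\eta$. Subtracting and applying Rule 1 again,
$$\Pr_{D_0}\big[o=1,\ \eta/x<\hat\varepsilon\le c\ell/x\big]\ge e^{-c\ell}\rho\,(1-e^{-\eta}).$$

Let $x$ run over the admissible powers of $B=\lceil c\ell/\eta\rceil\ge2$. There are $N\ge\log n/\log B-O(1)$ of them, and the corresponding events are disjoint. Therefore $Ne^{-c\ell}\rho(1-e^{-\eta})\le1$. Since $\log B=O(\log\log\log n)$, it follows that $c\ell\ge(1-o(1))\log\log n$. Finally, $\ell=\log(1/\rho)+2\eta$, and $\eta$ was arbitrary. ∎

### A.3 Average Loss

*Proof of the Splitting Lemma.* Note that $K>1$ and $\mathrm{Loss}(u)\le K$. If $\Delta>K$, the single piece $u$ suffices. Otherwise, let $I\ge0$ be the largest integer with $2^I\Delta\le K$.

Put $\nu=\omega^2/(4e)=e^{-2K-1}$. For $s\ge0$ and $v\in[\omega/2,1]$, define
$$z=\frac{\nu s e^{sv}}{v},\qquad w(s,v)=\frac{\partial}{\partial s}\,\frac{vz}{1+z}=\frac{\nu(1+sv)e^{sv}}{(1+z)^2}.$$
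Then $\int_0^\infty w\,ds=v$, and
$$\frac{\partial\log w}{\partial v}=\frac{s}{1+sv}+s-\frac{2z}{1+z}\Big(s-\frac1v\Big).$$
If $sv\ge1$, this lies in $[-s,2s]$. If $sv<1$, then $z/v\le e\nu s/v^2\le s$, so it lies in $[0,4s]$. Substituting $v=u(D)-\omega/2$, we find that $D\mapsto w(s,v)$ has loss at most $4s\Delta$.

The pieces are
$$f_0=\int_0^1w\,ds,\qquad f_i=\int_{2^{i-1}}^{2^i}w\,ds\quad(1\le i\le I),\qquad f_*=\frac\omega2+\int_{2^I}^\infty w\,ds.$$
They sum to $u$. For $0\le i\le I$, we have $\mathrm{Loss}(f_i)\le4\cdot2^i\Delta\le4K$. The piece $f_*$ takes values in $[\omega/2,1]$, so $\mathrm{Loss}(f_*)\le K<2^{I+1}\Delta$. Thus every $s$ belongs to a piece of loss at most $(4+8s)\Delta$.

Integrating by parts and substituting $x=sv$,
$$\int_0^\infty s\,w\,ds=\int_0^\infty\frac{v\,ds}{1+z}\le\int_0^\infty\frac{dx}{1+\nu xe^x}\le2K+2.$$
The last step bounds the integrand by $1$ for $x\le2K+1$, and by $e^{2K+1-x}$ afterwards. The weighted sum of losses is therefore at most $\omega K/2+(16K+20)\Delta\le(\omega+36\Delta)K$. ∎

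*Proof of Theorem 3.3, upper bound.* If $P$ vanishes somewhere, the slope is infinite wherever $P>0$. So assume $P>0$ everywhere. For $t\ge0$, let
$$\varepsilon_t=2^t\tau,\qquad\omega_t=4^{-t}\tau,\qquad g_t=P^{\varepsilon_t},\qquad G_t=(1-\omega_t)g_t.$$
Then $G_t$ increases to $P$. We use $G_0$ as one piece, of loss at most $\tau$. For $t\ge1$, write $G_t-G_{t-1}=g_tu_t$, where
$$u_t=3\omega_t+(1-\omega_{t-1})\big(1-g_{t-1}/g_t\big)\in[\omega_t,1].$$
The ratio $g_{t-1}/g_t$ lies in $(0,1]$ and has loss at most $2\varepsilon_t$. Hence $u_t$ changes by at most $2\varepsilon_t$ between neighbors.

Apply the Splitting Lemma with $K_t=\log(2/\omega_t)$ to write $u_t=\sum_if_{t,i}$, and use the pieces $g_tf_{t,i}$. Since $g_t\le P$, level $t$ contributes at most
$$\varepsilon_tu_t(D)+\min\big\{4K_tu_t(D),\ (\omega_t+72\varepsilon_t)K_t\big\}$$
to $\mathbb E[\hat\varepsilon\mid D,o]$. Write $S=S(D,o)$ and consider three cases.

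- If $\varepsilon_{t-1}\ge S$, then $u_t(D)=3\omega_t$. These levels contribute at most $\sum_t3\omega_t(\varepsilon_t+4K_t)=O(\tau\log(1/\tau))$ in total.
- If $\varepsilon_{t-1}<S$ and $\varepsilon_t\le1$, then $K_t=O(\log(1/\tau))$. The second term of the minimum gives a contribution of $O(\varepsilon_t\log(1/\tau))$.
- If $\varepsilon_{t-1}<S$ and $\varepsilon_t>1$, then $K_t=O(\log(1/\tau)+\log\varepsilon_t)$. The first term gives $O(\varepsilon_t\log(1/\tau))$.

The levels $\varepsilon_t$ in the last two cases sum to at most $4S$, which proves the bound.

*Lower bound.* Let $k=\lceil1/\tau\rceil$ and $\mathcal X=\{1,\dots,k\}$. The algorithm applies randomized response to the first record. It outputs that record's value with probability $2/(k+1)$, and each other value with probability $1/(k+1)$. The slope is $\log2$ when $o$ equals the first record and $0$ otherwise. So $\mathbb E_o[S(D,o)+\tau]=O(1/k)$ on every dataset.

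Let $D_1,\dots,D_k$ differ only in the first record, which equals $x$ in $D_x$. Fix any receipt, and let $Y_o$ have the law of $\hat\varepsilon$ given $(D_o,o)$. We may assume that $Y_o$ is almost surely finite. For $x\ne o$, Rule 1 gives
$$q_{o,r}(D_x)\ge e^{-\mathrm{Loss}(q_{o,r})}q_{o,r}(D_o).$$
Summing over $r$ yields $\mathbb E\,e^{-Y_o}\le1/2$, so $\Pr[Y_o>1/4]\ge1-e^{1/4}/2>1/3$. The same inequality also gives
$$\sum_{x=1}^k\mathbb E_{D_x}\big[\hat\varepsilon\,\mathbf 1\{A\text{ outputs }o\}\big]\ge\frac2{k+1}\,\mathbb E\Big[Y_o\big(1+(k-1)e^{-Y_o}\big)\Big].$$

For $y>1/4$, comparing $y$ with $\frac12\log k$ shows that
$$y\big(1+(k-1)e^{-y}\big)\ge\min\Big\{\tfrac12\log k,\ \frac{k-1}{4\sqrt k}\Big\},$$
which equals $\frac12\log k$ for large $k$. Sum over $o$ and average over $x$. Some $D_x$ then has $\mathbb E_{D_x}[\hat\varepsilon]\ge\log k/(3(k+1))$. ∎

### A.4 Approximate Privacy

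*Proof of Theorem 3.4.* Define the local envelopes
$$g_{t,j}(D)=\min_{D'':\,d(D,D'')\le j}e^{\varepsilon_td(D,D'')}P(D'').$$
They satisfy $g_{t,j}\le P$. For $D\sim D'$, the ball of radius $j+1$ about $D$ contains the ball of radius $j$ about $D'$, so
$$g_{t,j+1}(D)\le e^{\varepsilon_t}g_{t,j}(D'). \tag{5}$$

Draw independent secret radii $J_t\in\{0,\dots,2r_t\}$ with $\Pr[J_t=j]\propto e^{-\varepsilon_t|j-r_t|}$, and run Algorithm 1 with the values $g_{t,J_t}(D)$. Inequalities (3) and (4) used only $0\le g_t\le P$, so they still hold. If $S_{2r_t}(D,o)\le\varepsilon_t$, then $g_{t,J_t}(D)=P(D)$. This proves the probability bound.

Call a vector $J$ *interior* if $0<J_s<2r_s$ for all $s$. The normalizing constants are at least $1$, so $J$ is interior except with probability at most $\sum_s2e^{-\varepsilon_sr_s}\le\delta$.

Fix $D\sim D'$ and an outcome $(o,t)$. For interior $J$, form $J'$ by decreasing $J_t$ by one and increasing each $J_s$ with $s<t$ by one. This map is injective, and $\Pr[J]\le\exp(\sum_{s\le t}\varepsilon_s)\Pr[J']$. By (5), the envelope values at $(D,J)$ and $(D',J')$ satisfy the hypotheses of Claim A.1. Therefore
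$$\sum_{J\text{ interior}}\Pr[J]\,q_t(D;J)\le e^{\mathcal E(o,t)}\sum_{J}\Pr[J]\,q_t(D';J).$$
Sum or integrate over $(o,t)\in W$, and add $\delta$ for the event that $J$ is not interior. ∎

### A.5 Ridge Regression

*Proof of Theorem 4.1.* Let $H=X^\top X/n$, so $\operatorname{tr}H\le1$. A noise vector $\xi$ causes excess risk $\frac12\xi^\top(H+\lambda I)\xi$, whose expectation is $b^2(\operatorname{tr}H+\lambda p)\le\alpha$.

Let $M=1/\sqrt\lambda$. From $L(\theta^*,D)\le L(0,D)\le1/2$, we get $\|\theta^*(D)\|_2\le M$. Each record's loss thus has gradient of norm at most $1+M$ at $\theta^*(D)$. For $D\sim D'$, this gives $\|\nabla L(\theta^*(D),D')\|_2\le2(1+M)/n$. Strong convexity of $L(\cdot,D')$ then gives
$$\|\theta^*(D)-\theta^*(D')\|_1\le\frac{2\sqrt p\,(1+M)}{n\,\mu(D')}. \tag{6}$$
Also, $\mu$ takes values in $[\lambda,2]$ and changes by at most $1/n$ between neighbors.

Fix $o$. Then $P=(2b)^{-p}e^{-F/b}$, where $F(D)=\|o-\theta^*(D)\|_1$ is within $M\sqrt p$ of $\|o\|_1$. For $a_t=2^{1-t}$, define
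$$U_t(D)=\|o\|_1+M\sqrt p\cdot\operatorname{clip}_{[-1,1]}\big(3-4\mu(D)/a_t\big),\qquad g_t=(2b)^{-p}e^{-\max\{F,U_t\}/b}.$$
These functions are computable in polynomial time. They satisfy $g_t\le P$, with equality when $\mu(D)\ge a_t$.

Consider two neighbors. If both have $\mu\le a_t/2$, then $\max\{F,U_t\}=\|o\|_1+M\sqrt p$ on both. Otherwise, apply (6) with $D'$ the neighbor of larger curvature. Both $F$ and $U_t$ then change by at most $4\sqrt p(1+M)/(na_t)$. Hence
$$\mathrm{Loss}(g_t)\le\varepsilon_t:=\frac{4\sqrt p\,(1+M)}{n\,b\,a_t}.$$

These levels double, and $a_T\le\lambda$. The first $t$ with $a_t\le\mu(D)$ has $a_t\ge\mu(D)/2$. For this $t$, we have $g_t(D)=P(D)$ and $\varepsilon_t\le16\sqrt{p/\lambda}/(nb\,\mu(D))$. The theorem follows from (1). ∎
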